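# Derivative Learning Capabilities of Fuzzy Systems: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Landajo showed that Gaussian fuzzy systems fitted under a bound on their first derivatives learn a regression surface, however fast the number of rules $m$ grows with the sample size $n$. We study how far this extends to the gradient. Assume i.i.d. data on a normalized cube in $R^N$, an input law dominating a multiple of Lebesgue measure, a sufficiently smooth surface and light-tailed noise. The same least squares estimator then has $L_1$ gradient error $O(m(\log n/n)^{1/3}+1/m)$. In the worst case this order is attained for $n^{1/6}\le m\le n^\gamma$, for any $\gamma<1/3$. If $m/n^{1/3}$ is unbounded, one fixed law makes the gradient inconsistent. The critical exponent over this class of laws is therefore $1/3$ in every dimension. The examples have noise only at atoms of the input law and, for $N\ge2$, a surface with $N-1$ slopes equal to the bound. With one uniform input, independent noise of finite positive variance and a smooth surface strictly inside the constraints, a sequence $m\to\infty$ gives a consistent derivative if and only if $m=o(n^{1/3})$. Least absolute deviation learning is also considered.

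**Index terms**—fuzzy systems, sieve estimation, derivative estimation, lower bounds, inverse inequalities, robust learning

## I. INTRODUCTION AND MOTIVE

Fuzzy systems can approximate a smooth mapping together with its derivatives (Kreinovich et al. [7], Landajo et al. [10]). They can also learn a mapping from noisy data. Landajo [9] fits an additive Gaussian system with $m$ rules, subject to a known bound on the function and its first derivatives, and proves uniform consistency whenever $m\to\infty$. No ceiling on $m$ is needed. That analysis adapts the one of Gallant and White [5] for perceptrons, but explicitly leaves derivatives aside.

There are two reasons to return to them. *First*, the slopes of a fitted model are what one uses for linearization, sensitivity analysis and the computation of elasticities. *Secondly*, the method of [9] cannot decide the question. Its parameter space is compact in the uniform norm, but in no norm that measures first derivatives. Whether the slopes are learned depends on how much a rule base can oscillate, and on whether the fitting criterion rewards it for doing so.

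We answer the question for independent observations, smooth surfaces and input laws bounded below. The unmodified estimator learns the gradient when $m\to\infty$ and $m=o((n/\log n)^{1/3})$. Once $m/n^{1/3}$ is unbounded it can fail, even when the true surface is a plane. For tensor-product splines with $m$ coefficients, the corresponding size is $n^{N/(N+2)}$. Thus, with two or more inputs, a fuzzy system can lose the gradient at a polynomially smaller size. Our lower bounds hold for every exact global minimizer, so better optimization does not remove them.

Section II reviews earlier work. Section III states the upper bound, the matching examples, and two results for uniform inputs with independent noise. Section IV lists what remains open. Proofs are in the Appendix.

## II. DERIVATIVES IN MODEL-FREE STATISTICAL ESTIMATION

### A. Sieve Estimation of Derivatives

Two devices are commonly used to pass from a function to its derivatives. One is to control a stronger norm of the estimator. Gallant and White [5] bound a Sobolev norm of higher order than the derivatives to be learned, and Liu and Li [11] use a kernel ridge penalty. The estimator of [9] has no such control.

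The other device is an inverse inequality. For splines with $m$ coefficients on a regular grid, differentiation costs a factor $m^{1/N}$. This gives a stochastic gradient error of order $m^{1/N}(m/n)^{1/2}$ (see Newey [13] for series estimators, and Zhou and Wolfe [15] for univariate splines). General rate theorems for nonlinear sieves, such as those of Chen and Shen [4], concern the norm induced by the criterion. The recent work [17] treats the uniform error of least squares estimators. We know of no earlier determination of how many rules, or nodes, a nonlinear sieve of the present kind can afford before its gradient fails.

### B. Fuzzy Rule-Based Sieves

In a fuzzy system the centers and widths move with the data, and normalization can create transitions much sharper than any membership function. We use the following result in place of a grid.

**Zero bound** (Kalai, Moitra and Valiant [6]). *A nontrivial linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2(k-1)$ real zeros.*

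Bounding variation by counting level crossings is the idea behind Dolzhenko's inequality for rational functions (see [14]). Zero counts are also used for Gaussian approximation on the line in [16]. By itself the zero bound compares a fuzzy system efficiently only with a polynomial of bounded degree. Our main step, Lemma A.2, localizes it to an arbitrary smooth surface while keeping the total count linear in $m$.

For the lower bounds we compare the largest values of the criterion over different parts of the sieve. This follows the approach to least squares of Chatterjee [3] and Kur et al. [8].

## III. MAIN RESULTS

### A. Heuristics and Definitions

The exponent can be guessed as follows. A ridge of height and width $h$ that crosses the whole cube needs a bounded number of rules. It adds about $h^3$ to the squared error, and its correlation with the noise is about $h(h/n)^{1/2}$. It is therefore profitable up to $h\approx n^{-1/3}$, and it spoils the slope on a set of volume $h$. So $m$ rules should be able to spoil a volume $mn^{-1/3}$.

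Let $I=[-\frac12,\frac12]$ and $X=I^N$. Let $\lambda$ be Lebesgue measure on $X$, with norms $\|\cdot\|_q$. The parameter space is
$$\bar\Theta=\{\theta\text{ Lipschitz on }X:\ |\theta|\le N,\ \ |\partial_i\theta|\le1\text{ a.e.},\ i=1,\dots,N\}.$$
After a change of units, this is the space of [9] on a cube of side $1/N$. The normalization leaves room for the plane
$$\theta^\circ(x)=x_2+\dots+x_N\qquad(\theta^\circ=0\text{ if }N=1).$$

**Definition** (the sieve of [9]). $A_m$ consists of the functions
$$g=\frac{\sum_{j=1}^m\beta_je^{q_j}}{\sum_{j=1}^me^{q_j}},\qquad e^{q_j(x)}=\prod_{i=1}^Na_{ij}\exp\Big(-\frac{(x_i-\mu_{ij})^2}{2\sigma_{ij}^2}\Big),$$
where, for fixed positive constants $c_1,\dots,c_4$,
$$|\beta_j|\le c_1m,\quad|\mu_{ij}|\le c_2m,\quad\frac{c_3}m\le\sigma_{ij}\le c_3m,\quad0\le a_{ij}\le c_4m,\quad\max_j\min_ia_{ij}\ge\frac{c_4}m.$$
The sieve is $\Theta_m=A_m\cap\bar\Theta$.

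Let $\hat\theta_m$ be any minimizer of $\sum_{t\le n}\rho(y_t-\theta(x_t))$ over $\Theta_m$. Here $\rho(e)=e^2$ for least squares (LS) and $\rho(e)=|e|$ for least absolute deviations (LAD). For the true surface $\theta^*$, put
$$\operatorname{err}(\theta)=\sum_{i=1}^N\|\partial_i\theta-\partial_i\theta^*\|_1 .$$
All gradients are bounded, so $\operatorname{err}\to0$ is equivalent to convergence of the gradient in every $L_q$ with $q<\infty$.

### B. Learning the Gradient

Fix $M\ge1$ and put $s=5N+20$. We have not tried to minimize $s$.

**Assumption 1.1 (Data-Generating Process).** The pairs $(x_t,y_t)$ are i.i.d., with $y_t=\theta^*(x_t)+e_t$. The input law satisfies $\mu\ge\lambda/M$.

**Assumption 1.2 (Smoothness).** $\theta^*\in\bar\Theta$, and $\theta^*$ extends to a $C^s$ function on $R^N$ whose derivatives of order at most $s$ are bounded by $M$.

**Assumption 1.3 (Noise).** For LS, $E(e\mid x)=0$ and $E(\exp(|e|/M)\mid x)\le2$. For LAD, the law of $e$ given $x$ has median zero and a density at least $1/M$ on $[-1/M,1/M]$.

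**Theorem 1.** *Under Assumptions 1.1–1.3 there is a constant $C=C(N,M,c_1,\dots,c_4)$ such that, with probability at least $1-Cn^{-2}$, simultaneously for all $m$,*
$$\operatorname{err}(\hat\theta_m)\le C\Big\{m\Big(\frac{\log n}n\Big)^{1/3}+\frac1m\Big\}.$$
*Hence $\operatorname{err}(\hat\theta_{m(n)})\to0$ a.s. for any choice, possibly data-driven, such that $m(n)\to\infty$ and $m(n)^3\log n/n\to0$ a.s.*

**Comments on Theorem 1**

The estimator uses neither $M$ nor $s$. The extra smoothness is required only of the surface, and the fitted system may be very rough. Under these assumptions, plug-in consistency extends to functionals such as $\int\phi(\nabla\theta)\,d\lambda$ with $\phi$ continuous. These need not be continuous in the uniform norm. The LAD statement requires no moments of the noise.

### C. Limits of Least Squares Learning

Let $\mathcal P(M)$ be the class of laws satisfying Assumptions 1.1–1.3 for LS.

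**Theorem 2.** *Let $N\ge1$, let $M$ be large enough in terms of $N$, and use LS.*

*(a) For each $\gamma\in(1/6,1/3)$ there are $c>0$ and laws $Q_n\in\mathcal P(M)$ under which*
$$\operatorname{err}(\hat\theta_m)\ge c\,m(\log n/n)^{1/3}$$
*with probability tending to one, uniformly in $n^{1/6}\le m\le n^\gamma$.*

*(b) Let $m(n)$ be deterministic, with $m(n)/n^{1/3}$ unbounded. There are $c>0$ and a single law in $\mathcal P(M)$ under which $\operatorname{err}(\hat\theta_{m(n)})\ge c$ with probability tending to one along a subsequence.*

*In both parts the data are bounded and $\theta^*=\theta^\circ$.*

**Comments on Theorem 2**

In the range of (a), the term $1/m$ of Theorem 1 is the smaller one. The worst-case error over $\mathcal P(M)$ thus has exact order $m(\log n/n)^{1/3}$, logarithm included.

Part (b) separates functions from derivatives. If $m(n)\to\infty$, the fitted values still converge uniformly by [9], while the slopes are wrong on a fixed fraction of the cube.

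**Remark 1** (*The Role of the Bound*). In these examples the noise occurs only at atoms on the $x_1$-axis, a set of volume zero. The constraint carries its effect into the rest of the cube. The slopes of $\theta^\circ$ in $x_2,\dots,x_N$ equal the bound, so every error $\theta-\theta^\circ$ is monotone in those variables. A deviation on the axis must therefore persist over an orthant.

### D. Uniform Inputs and Independent Noise

Atoms and heteroscedasticity are not the source of the cube root, as the next two results show.

**Assumption 3.1 (DGP).** The $x_t$ are i.i.d. and uniform on $X$. The $e_t$ are i.i.d. and independent of them, and $y_t=\theta^*(x_t)+e_t$.

**Theorem 3.** *Let $N=1$ and use LS. Suppose Assumptions 1.2 and 3.1 hold, $\|\theta^*\|_\infty<1$, $\|(\theta^*)'\|_\infty<1$, $Ee=0$ and $0<Ee^2<\infty$. For deterministic $m(n)\to\infty$,*
$$\operatorname{err}(\hat\theta_{m(n)})\to0\text{ in probability}\iff m(n)=o(n^{1/3}).$$

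**Theorem 4.** *Let $N\ge1$, let Assumption 3.1 hold with $\theta^*=\theta^\circ$, and take $m=\lceil n^{1/3}\rceil$. Use either LS with standard normal noise, or LAD with noise that has median zero and a density positive and continuous at zero. Then, for some $c>0$ and with probability tending to one,*
$$\operatorname{err}(\hat\theta_m)\ge c(\log n)^{-8N-1}.$$

**Remark 2.** In the model of Theorem 4, Theorem 1 gives a polynomial rate for $m=\lceil n^\gamma\rceil$ with any $0<\gamma<1/3$. At $\gamma=1/3$ there is no polynomial rate, in any dimension and for either criterion. Theorem 4 does not assert inconsistency.

## IV. CONCLUDING REMARKS AND FURTHER RESEARCH

A bound on first derivatives protects the fitted values against any excess of rules. For smooth surfaces it also suffices for the slopes, but in the worst case only up to about $n^{1/3}$ rules, whatever the number of inputs.

Several questions remain. A factor $(\log n)^{1/3}$ separates the consistency condition of Theorem 1 from the scale in Theorem 2(b). Our multivariate lower bounds use a surface on the boundary of $\bar\Theta$, and surfaces strictly inside may tolerate more rules. We have not determined the error for $m<n^{1/6}$, where the parameter bounds of $A_m$ obstruct our construction. Surfaces that are only $C^1$, and dependent data, are not covered.

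## REFERENCES

[1] L. Birgé, "On the risk of histograms for estimating decreasing densities," *The Annals of Statistics*, vol. 15, pp. 1013–1022, 1987.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[3] S. Chatterjee, "A new perspective on least squares under convex constraint," *The Annals of Statistics*, vol. 42, pp. 2340–2381, 2014.

[4] X. Chen and X. Shen, "Sieve extremum estimates for weakly dependent data," *Econometrica*, vol. 66, pp. 289–314, 1998.

[5] A. R. Gallant and H. White, "On learning the derivatives of an unknown mapping with multilayer feedforward networks," *Neural Networks*, vol. 5, pp. 129–138, 1992.

[6] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," *Proc. 42nd ACM Symposium on Theory of Computing*, pp. 553–562, 2010.

[7] V. Kreinovich, H. T. Nguyen, and Y. Yam, "Fuzzy systems are universal approximators for a smooth function and its derivatives," *International Journal of Intelligent Systems*, vol. 15, pp. 565–574, 2000.

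[8] G. Kur, F. Gao, A. Guntuboyina, and B. Sen, "Convex regression in multidimensions: Suboptimality of least squares estimators," *The Annals of Statistics*, vol. 52, 2024.

[9] M. Landajo, "Nonparametric learning capabilities of fuzzy systems," manuscript, University of Oviedo.

[10] M. Landajo, M. J. Río, and R. Pérez, "A note on smooth approximation capabilities of fuzzy systems," *IEEE Transactions on Fuzzy Systems*, vol. 9, pp. 229–237, 2001.

[11] Z. Liu and M. Li, "On the estimation of derivatives using plug-in kernel ridge regression estimators," *Journal of Machine Learning Research*, vol. 24, 2023.

[12] V. Maz'ya and G. Schmidt, "On approximate approximations using Gaussian kernels," *IMA Journal of Numerical Analysis*, vol. 16, pp. 13–29, 1996.

[13] W. K. Newey, "Convergence rates and asymptotic normality for series estimators," *Journal of Econometrics*, vol. 79, pp. 147–168, 1997.

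[14] P. P. Petrushev and V. A. Popov, *Rational Approximation of Real Functions*. Cambridge University Press, 1987.

[15] S. Zhou and D. A. Wolfe, "On derivative estimation in spline regression," *Statistica Sinica*, vol. 10, pp. 93–108, 2000.

[16] "Sharp Gaussian approximation on the line," arXiv:2612.31705, 2026.

[17] "Sup-norm convergence rates of nonparametric least squares estimators via local perturbations," arXiv:2612.09358, 2026.

## APPENDIX: MATHEMATICAL PROOFS

Constants $c,C>0$ may change from line to line and never depend on $n$ or $m$. "W.h.p." means with probability tending to one. The inequalities of Bernstein, Chernoff, Hoeffding and Efron–Stein are used in their standard forms [2].

Write $P_n$ for the sample mean, $P$ for the expectation, and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. Put
$$L_f=\rho(e-f(x))-\rho(e),\qquad\Gamma(f)=-P_nL_f .$$
The error $\hat f=\hat\theta_m-\theta^*$ maximizes the *gain* $\Gamma$ over $\Theta_m-\theta^*$. For LS, $\Gamma(f)=2P_n(ef)-P_nf^2$.

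The first two lemmas limit the oscillation of a rule base.

**Lemma A.1.** *Let $p_j,q_j$ be real univariate polynomials with $\deg q_j\le2$. Then $\sum_jp_je^{q_j}$ has at most $2\sum_j(1+\deg p_j)$ sign changes.*

**Proof.** Replace $p_j(u)$ by $p_j((e^{\delta u}-1)/\delta)$ and multiply the sum by $e^{-Au^2}$ with $A$ large. The result is a combination of at most $\sum_j(1+\deg p_j)$ Gaussian densities. Perturb their variances to make them distinct. Any finite sequence of strictly alternating signs survives if $\delta$ and the perturbation are small. Now apply the zero bound. ∎

**Lemma A.2.** *Under Assumption 1.2, every $g\in\Theta_m$ satisfies*
$$\operatorname{err}(g)\le C\{(m\|g-\theta^*\|_2)^{2/3}+1/m\}.$$

**Proof.** We may take $m$ large. Put $f=g-\theta^*$ and restrict all functions to a line parallel to an axis, with coordinate $u\in I$. Discard rules of weight zero. The remaining $q_j$ are quadratics with $|q_j'|\le Cm^3$. Let
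$$F=\max_jq_j,\qquad\Lambda=10\log m,\qquad W=\lceil m^{1/11}\rceil.$$
Divide $I$ into $W$ equal windows. Rule $j$ is *active* in a window if $q_j\ge F-\Lambda$ somewhere in it. Call a rule *local* if it is active in at most six windows, and *global* otherwise. The *type* of a global rule is the list of its first, third, fifth and seventh active windows. These are at mutual distance at least $1/W$, and there are at most $W^4$ types.

*Step 1: rules of one type are close on all of $I$.* Let $j,k$ have the same type, and put $d=q_j-q_k$. Choose $u_1<u_2<u_3<u_4$ in the four windows, with $q_j\ge F-\Lambda$ at $u_1,u_3$ and $q_k\ge F-\Lambda$ at $u_2,u_4$. Then $d_i=(-1)^{i+1}d(u_i)\ge-\Lambda$.

The third divided difference of a quadratic vanishes. Hence $\sum_i\omega_id_i=0$, where $\omega_i=\prod_{l\ne i}|u_i-u_l|^{-1}\in[1,W^3]$. It follows that $|d_i|\le3\Lambda W^3$. Interpolation at three of the points gives
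$$|d|\le T:=9\Lambda W^5\quad\text{on }I.$$

*Step 2: compression.* Let $\mathcal T$ be the Taylor polynomial of the exponential of degree $\lceil10T\rceil$. For $|z|\le T$, both $|\mathcal T(z)-e^z|$ and $|\mathcal T'(z)-e^z|$ are at most $e^T(e/10)^{10T}\le e^{-\Lambda}e^z$.

Write $g=S/D$ as in the Definition, and fix a window $J$. Modify both sums as follows.

- Delete the local rules that are not active in $J$.
- For each global rule $j$, replace $e^{q_j}$ by $e^{q_k}\mathcal T(q_j-q_k)$, where $k$ is a fixed representative of its type.

Call the results $\tilde S,\tilde D$. On $J$, each $e^{q_j}$ and its derivative change by at most $Cm^3e^{-\Lambda}D$. Also $|S|\le CmD$, $|D'|\le Cm^3D$ and $|S'|\le Cm^4D$. So $\tilde D>0$, and $\tilde S/\tilde D$ differs from $g$ by at most $Cm^8e^{-\Lambda}=Cm^{-2}$ in $C^1(J)$.

Let $p$ be the Taylor polynomial of $\theta^*$ of degree $s-1$ at a point of $J$. Its error in $C^1(J)$ is at most $CW^{1-s}\le Cm^{-2}$. Thus $\varphi=\tilde S/\tilde D-p$ satisfies
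$$\|f-\varphi\|_{C^1(J)}\le C_0m^{-2}.$$

*Step 3: counting crossings.* For any level $b$, the function $\varphi-b$ has the sign of $\tilde S-(p+b)\tilde D$. By Lemma A.1 it has at most $k_J=C(\ell_J+W^4T)$ sign changes in $J$, where $\ell_J$ counts the local rules active in $J$. Since $\sum_J\ell_J\le6m$,
$$\sum_Jk_J\le C(m+\Lambda W^{10})\le Cm.$$

For almost every $b$, all interior solutions of $\varphi=b$ are sign changes. The change-of-variables formula therefore gives $\int_{J\cap\{|\varphi|\le2a\}}|\varphi'|\le4ak_J$. For $a\ge C_0m^{-2}$, summing over windows yields
$$\int_{\{|f|\le a\}}|f'|\le Cma.$$
Elsewhere on the line, $|f'|\le2\le2f^2/a^2$. Integrating over all parallel lines,
$$\|\partial_if\|_1\le Cma+2\|f\|_2^2/a^2.$$
Take $a=\max\{(\|f\|_2^2/m)^{1/3},C_0m^{-2}\}$ and sum over $i$. ∎

The next two lemmas supply competitors inside the sieve. The first is Gaussian quasi-interpolation, as in [12].

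**Lemma A.3.** *Under Assumption 1.2 and for large $m$, there is $S/D\in A_m$ with at most $m/2$ rules such that*
$$\|S-\theta^*\|_{C^1(X)}+\|D-1\|_{C^1(X)}\le Cm^{-5}.$$
*Consequently, some $g\in\Theta_m$ has $\|g-\theta^*\|_\infty\le Cm^{-5}$.*

**Proof.** Multiply the extension of $\theta^*$ by a smooth cutoff equal to one on $X$. Let $K=m^{1/N}/(6\log m)$, $\delta=1/(K\log K)$, and let $G$ be the centered Gaussian density with covariance $K^{-2}\mathrm{Id}$. Fix a smooth even function $\chi$, supported in the unit ball and equal to one near zero.

Apply to $\theta^*$ the Fourier multipliers $\chi(\xi/K)$ and $\chi(\xi/K)e^{|\xi|^2/(2K^2)}$, obtaining $\theta_K$ and $\vartheta$. The first kernel has integral one and vanishing higher moments. The second has bounded $L_1$ norm. Hence
$$\|\theta_K-\theta^*\|_{C^1}\le CK^{1-s}\le Cm^{-5},\qquad|\vartheta|\le C,\qquad\vartheta*G=\theta_K.$$

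By Poisson summation, $\delta^N\sum_{z\in\delta Z^N}\vartheta(z)G(x-z)$ equals $\theta_K(x)$ plus terms indexed by $k\in Z^N\setminus\{0\}$. The $k$th term is an integral over $|\xi|\le K$ containing the factor $\exp(-|\xi-2\pi k/\delta|^2/(2K^2))$. So it is $O(\exp(-|k|^2\log^2K))$ in $C^1$. Likewise $\delta^N\sum_zG(x-z)=1$ up to such terms.

Restricting both sums to $z\in[-1,1]^N$ changes them by $O(e^{-cK^2})$ in $C^1(X)$. Take the restricted sums as $S$ and $D$. They have at most $(3K\log K)^N\le m/2$ terms. The widths are $1/K$, the $a_{ij}$ are of order $1/\log K$, and centers and consequents are bounded. So $S/D\in A_m$. Multiplying the consequents by $1-Cm^{-5}$ puts the system in $\bar\Theta$. ∎

From now on write $x=(u,v)$, with $u=x_1$.

**Lemma A.4.** *There is $c_*>0$ with the following property for large $m$. Let $m^{-2}\le h\le1$ and $k\le c_*m$, and let $u_1,\dots,u_k\in I$ be at mutual distance at least $4h$. Then there are functions $w_l(u)\ge0$ with*
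$$\sum_lw_l\le1,\qquad w_l(u)\le e^{1-|u-u_l|/h},\qquad w_l\ge\tfrac14\ \text{ on }[u_l-h,u_l+h],$$
*such that, for all signs $\varepsilon_l$ and all $0<\kappa\le1/6$, some $g\in\Theta_m$ satisfies*
$$\Big\|g-\theta^\circ-\kappa h\sum_l\varepsilon_lw_l\Big\|_\infty\le m^{-12}.$$

**Proof.** Order the $u_l$, and list the points $u_l\pm h$ as $\tau_1<\dots<\tau_{2k}$. Their gaps are at least $2h$. For $0\le j\le2k$ put
$$q_j(u)=\sum_{i\le j}\frac{u-\tau_i}h,\qquad\pi_j=\frac{e^{q_j}}{\sum_ie^{q_i}},\qquad w_l=\pi_{2l-1}.$$
Comparing $q_{2l-1}$ with its two neighbors gives the exponential bound.

At a given $u$, a maximizing index $j^*$ satisfies $q_{j^*\pm i}-q_{j^*}\le-i(i-1)$. This gives $\pi_{j^*}\ge1/4$, and $2l-1$ is a maximizing index on $[u_l-h,u_l+h]$. It also gives
$$\sum_j|\pi_j'|\le\frac2h\sum_j\pi_j|j-j^*|\le\frac4h\sum_{i\ge1}ie^{-i(i-1)}<\frac6h.$$
So $g_1=\kappa h\sum_l\varepsilon_lw_l$ has $|g_1'|\le1$.

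Up to a common factor, the $e^{q_j}$ are multiples of Gaussians with width $\sigma=c_3/m$ and centers $\sigma^2j/h\le2c_3^2k$. These centers are admissible if $c_*$ is small. Scale the rule weights so that the largest equals one.

For the other variables, a Vandermonde system gives constants $b_j$ such that
$$\phi(z)=\frac{\sum_{j=0}^{26}b_je^{jz}}{\sum_{j=0}^{26}e^{jz}}=z+O(z^{27})\quad\text{near }0.$$
Put $\psi(z)=(1-Cm^{-13})\sqrt m\,\phi(z/\sqrt m)$. On $I$ it satisfies $|\psi'|\le1$ and $\psi(z)=z+O(m^{-13})$. It is a system with 27 rules, widths one, centers $j/\sqrt m$, weights near one and consequents $O(\sqrt m)$.

Multiplying antecedents and adding consequents represents $g=g_1(u)+\sum_{i\ge2}\psi(x_i)$ with $27^{N-1}(2k+1)\le m$ rules. This $g$ belongs to $\Theta_m$. ∎

The last two lemmas are probabilistic.

**Lemma A.5.** *(i) For $m\le n$, the class $\Theta_m$ has a uniform $1/n$-net of size at most $\exp(Cm\log n)$.*

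*(ii) Let Assumptions 1.1 and 1.3 hold. Consider a class of pairs $(f,\tilde f)$ bounded by $2N$ that has a uniform $1/n$-net of size at most $e^H$, where $\log n\le H\le n$. With probability at least $1-Cn^{-3}$, all pairs satisfy*
$$|(P_n-P)(L_f-L_{\tilde f})|\le C\Big\{\|f-\tilde f\|_\mu\sqrt{\frac Hn}+\|f-\tilde f\|_\infty\frac Hn+\frac1n\Big\}.$$

**Proof.** (i) The nonconstant coefficients of the $q_j$ are $O(m^3)$. Subtract a common constant so that $\max_jq_j(0)=0$. Raising any constant term below $-C(m^3+\log n)$ to that value changes $g$ by at most $1/(4n)$. The $(2N+2)m$ coefficients and consequents now lie in a cube of side $n^C$, on which $g$ is $n^C$-Lipschitz in the uniform norm. Discretize this cube.

(ii) We have $|L_f-L_{\tilde f}|\le Z|f-\tilde f|$, with $Z=2|e|+4N$ for LS and $Z=1$ for LAD. In both cases $E(Z^k\mid x)\le k!\,C^k$. Apply Bernstein's inequality and a union bound on the net. Extend to the whole class on the event $P_nZ\le C$, whose complement has exponentially small probability. ∎

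**Lemma A.6.** *Let Assumption 3.1 hold with $Ee=0$ and $0<Ee^2<\infty$. Let $h=An^{-1/3}$ with $A$ fixed. Suppose $w_1,\dots,w_k\ge0$ are nonrandom, $k\ge c/h$, $\sum_lw_l\le C$ and $\|w_l\|_2^2\ge ch$. Then, for some $c'>0$, w.h.p.*
$$\sum_l|P_n(ew_l)|\ge c'h.$$

**Proof.** The $w_l$ are bounded and $nh\to\infty$, so Lindeberg's condition holds uniformly in $l$. Therefore $E|P_n(ew_l)|\ge c\sqrt{h/n}$ for large $n$. The sum has mean at least $c(nh)^{-1/2}=cA^{-3/2}h$.

Replacing one observation by an independent copy changes the sum by at most $C(|e|+|e'|)/n$. By Efron–Stein its variance is $O(1/n)=o(h^2)$. Apply Chebyshev's inequality. ∎

### Proof of Theorem 1

The bound is trivial for bounded $m$ and for $m\ge n^{1/3}$. Consider the remaining values.

For $|f|\le2N$ we have $PL_f\ge c\|f\|_\mu^2$. For LS this is an equality with $c=1$. For LAD it follows from
$$E(|e-a|-|e|\mid x)=2\int_0^a\{\Pr(e\le z\mid x)-\tfrac12\}\,dz.$$

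Lemma A.3 gives $P_nL_{\hat f}\le Cm^{-5}$ when $P_nZ\le C$. Lemma A.5, applied to the pairs $(f,0)$, then yields
$$c\|\hat f\|_\mu^2\le C\Big\{m^{-5}+\|\hat f\|_\mu\sqrt{\frac{m\log n}n}+\frac{m\log n}n\Big\}.$$
Since $\mu\ge\lambda/M$,
$$\|\hat f\|_2^2\le C\Big(\frac{m\log n}n+m^{-5}\Big).\tag{1}$$
A union bound makes (1) simultaneous in $m$. Lemma A.2 gives the stated inequality, and the Borel–Cantelli lemma gives almost sure convergence. ∎

### Proof of Theorem 2

*Step 1: the design.* Let $R\ge4$ be a large constant, chosen below. Constants $c,C$ in this proof do not depend on $R$.

Given $h$, take $K=\lfloor1/(2Rh)\rfloor$ consecutive disjoint intervals $I_l\subset I$ of length $Rh$, with midpoints $u_l$. Give each point $z_l=(u_l,0)$ an input mass $p\le h$, and spread the remaining mass uniformly. Let $\theta^*=\theta^\circ$. Let $e$ be a fair sign at the atoms and zero elsewhere. This law belongs to $\mathcal P(M)$.

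With $\xi_l=n^{-1}\sum_{t:x_t=z_l}e_t$, the gain is
$$\Gamma(f)=2\sum_l\xi_lf(z_l)-P_nf^2.$$
Put $V^-=[-\frac12,-\frac14]^{N-1}$ and $V^+=-V^-$. When $N=1$ these factors are omitted. For a suitable integer $k$, we shall verify that the following hold w.h.p.

- **(E1)** Each box $I_l\times V^\pm$ contains at least $4^{-N}nRh$ inputs that are not atoms.
- **(E2)** For all $f\in\Theta_m-\theta^\circ$, $\ \sum_l\xi_lf(z_l)\le Ch^2\sqrt k\,\big(\sum_lf(z_l)^2\big)^{1/2}+o(kh^3)$.
- **(E3)** Some $f\in\Theta_m-\theta^\circ$ has $\Gamma(f)\ge ckh^3$.

*Step 2: these events force a gradient error.* Let $\eta=\|\partial_u\hat f\|_1$. By averaging, there are $v^-\in[-\frac14,0]^{N-1}$ and $v^+\in[0,\frac14]^{N-1}$ with
$$\int_I|\partial_u\hat f(u,v^\pm)|\,du\le4^{N-1}\eta.$$
Let $T_l$ be the sum of the variations of $\hat f(\cdot,v^-)$ and $\hat f(\cdot,v^+)$ on $I_l$. Since $T_l\le2Rh$, we have $\sum_lT_l^2\le CRh\eta$.

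The function $\hat f$ is nonincreasing in each coordinate of $v$. Thus, for $(u,v)\in I_l\times V^-$,
$$\hat f(u,v)\ge\hat f(u,v^-)\ge\hat f(u_l,v^-)-T_l\ge\hat f(z_l)-T_l.$$
Similarly $\hat f\le\hat f(z_l)+T_l$ on $I_l\times V^+$.

Put $b^2=\sum_l(|\hat f(z_l)|-T_l)_+^2$. By (E1), the inputs that are not atoms contribute at least $4^{-N}Rhb^2$ to $P_n\hat f^2$. Also $(\sum_l\hat f(z_l)^2)^{1/2}\le b+C\sqrt{Rh\eta}$. Now (E2) and (E3) give
$$ckh^3\le\Gamma(\hat f)\le Ch^2\sqrt k\,\big(b+\sqrt{Rh\eta}\big)-4^{-N}Rhb^2+o(kh^3).$$
Maximizing over $b$,
$$ckh^3\le Ckh^3/R+Ch^2\sqrt{kRh\eta}+o(kh^3).$$
For $R$ large enough this implies
$$\operatorname{err}(\hat\theta_m)\ge\eta\ge ckh/R.\tag{2}$$

*Step 3: part (a).* Take $h=p=(\log n/n)^{1/3}$ and $k=\lfloor c_*m\rfloor$. Note that $h\ge m^{-2}$ and $1/n=o(kh^3)$.

By Chernoff bounds, w.h.p. (E1) holds, every atom is observed between $nh/2$ and $2nh$ times, and
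$$\max_lP_n\exp(1-|u-u_l|/h)\le Ch.\tag{3}$$
Condition on such inputs. The $\xi_l$ are independent and sub-Gaussian, with variance proxy at most $2h/n=2h^4/\log n$. Hoeffding's inequality and a union bound over the net of Lemma A.5(i) give (E2), with remainder $O(1/n)$. They also give $\max_l|\xi_l|\le Ch^2$ w.h.p.

Fix $\delta>0$ with $2\delta^2<1/3-\gamma$. The level $\delta h^2$ is at most $\delta\sqrt{2\log n}$ standard deviations of $\xi_l$. The de Moivre–Laplace estimate therefore gives $\Pr(|\xi_l|\ge\delta h^2)\ge n^{-2\delta^2}$ for large $n$. Since $Kn^{-2\delta^2}/n^\gamma\to\infty$, w.h.p. at least $k$ atoms reach this level.

Apply Lemma A.4 at $k$ such atoms, with $\varepsilon_l=\operatorname{sign}\xi_l$. Each $w_l$ is at least $1/4$ at its own atom, and its values at all other atoms sum to at most $Ce^{-R}$. Using (3) and $(\sum w_l)^2\le\sum w_l$, the resulting competitor has gain at least
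$$2\kappa kh^3\big(\delta/4-Ce^{-R}\big)-C\kappa^2kh^3-Cm^{-12}.$$
Here $m^{-12}\le n^{-2}$. Taking $\kappa$ small and $R$ large proves (E3). All the estimates are uniform in $n^{1/6}\le m\le n^\gamma$, so (2) proves (a).

*Step 4: part (b).* We superpose infinitely many generations of atoms. Put $n_0=1$. Given the generations before $i$, let $a_i=2^{-i}/n_{i-1}$. Generation $i$ has
$$h=(a_i/n_i)^{1/3},\qquad p=a_ih,\qquad k=K.$$
Since $m(n)/n^{1/3}$ is unbounded, there are arbitrarily large $n_i>n_{i-1}$ with $1/h\le c_*m(n_i)$. We choose one so large that each error probability and each relative remainder below is at most $2^{-i}$. Translate the intervals slightly so that the new atoms differ from the earlier ones.

The total atomic mass is at most $1/R$. We spread the rest uniformly and define the noise as in Step 1. This gives one law in $\mathcal P(M)$. The estimates below are uniform over the choices made for later generations.

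Consider $n=n_i$. With probability at least $1-2^{-i}$, no later generation is observed. Chernoff bounds give (E1), and counts between $np/2$ and $2np$ at all atoms of generation $i$.

Since $p/n=h^4$, the variables $\xi_l/h^2$ are then conditionally independent, with second moments in $[1/2,2]$ and bounded fourth moments. By Chebyshev's inequality, w.h.p.
$$\sum_l\xi_l^2\le CKh^4,\qquad\sum_l|\xi_l|\ge cKh^2.$$
The first bound gives (E2) by Cauchy–Schwarz.

For an earlier atom $z$ observed $n_z>0$ times, define $\xi_z$ as before, and put $\zeta=\sum_zn\xi_z^2/n_z$. The number of earlier atoms is fixed, so $E\zeta=O(1/n)$ and w.h.p. $\zeta=o(Kh^3)$. Their contribution to $\Gamma(f)$ lies between
$$-\zeta-2\sum_z(n_z/n)f(z)^2\quad\text{and}\quad\zeta.$$
The upper bound leaves Step 2 unchanged.

For (E3), apply Lemma A.4 at all $K$ atoms of generation $i$, with $\varepsilon_l=\operatorname{sign}\xi_l$. Since $R\ge4$, we have $\varepsilon_l\sum_j\varepsilon_jw_j(u_l)\ge1/8$. Moreover, w.h.p. $P_n\sum_lw_l\le CKh+2/R\le CKh$. The competitor therefore gains at least
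$$c\kappa Kh^3-C\kappa^2Kh^3-o(Kh^3),$$
which proves (E3) for small $\kappa$. Finally, (2) gives $\operatorname{err}(\hat\theta_{m(n_i)})\ge c/R^2$. ∎

### Proof of Theorem 3

*Step 1: an upper bound on the gain.* Let $(\phi_j)_{j\ge0}$ be the orthonormal cosine basis of $L_2(I)$. A Lipschitz function $f=\sum f_j\phi_j$ has $\|f'\|_2^2=\sum\pi^2j^2f_j^2$, and the series converges uniformly. For $0<\tau\le1$, Cauchy–Schwarz gives
$$|P_n(ef)|\le U_\tau(\|f\|_2+\tau\|f'\|_2),\qquad U_\tau^2=\sum_j\frac{(P_ne\phi_j)^2}{1+\pi^2\tau^2j^2},\qquad EU_\tau^2\le\frac C{n\tau}.$$

W.h.p. each of $\lceil\sqrt n\rceil$ equal cells of $I$ contains at least half its expected number of inputs. On that event, $P_nf^2\ge\frac14\|f\|_2^2-C/n$ whenever $|f'|\le2$. Hence
$$\Gamma(f)\le8U_\tau^2+2\tau U_\tau\|f'\|_2-\tfrac18\|f\|_2^2+C/n.\tag{4}$$

*Step 2: sufficiency.* By Lemma A.3, $\Gamma(\hat f)\ge-O_P(m^{-5})$. Taking $\tau=n^{-1/3}$ in (4) gives $\|\hat f\|_2^2=O_P(n^{-2/3}+m^{-5})$. By Lemma A.2,
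$$\operatorname{err}(\hat\theta_m)=O_P\big((mn^{-1/3})^{2/3}+1/m\big).$$

*Step 3: necessity.* Suppose $m\ge cn^{1/3}$ along a subsequence. Choose $h=An^{-1/3}$ with $A$ so large that $1/h\le m/2$ and $h\ge c_3/m$. Take $\lfloor1/h\rfloor$ points $u_l\in I$ spaced by $h$, and put
$$G_l(u)=e^{-(u-u_l)^2/(2h^2)},\qquad\varepsilon_l=\operatorname{sign}P_n(eG_l),\qquad f_0=\kappa h\sum_l\varepsilon_lG_l.$$
The sums $\sum G_l$ and $h\sum|G_l'|$ are bounded. By Lemma A.6, w.h.p. $\Gamma(f_0)\ge(2c'\kappa-C\kappa^2)h^2$.

To realize $\theta^*+f_0$, start from the system $S/D$ of Lemma A.3. Add rules with antecedents $h^{3/2}G_l$ and consequents $\theta^*(u_l)+\kappa\varepsilon_lh^{-1/2}$. The new system $g$ lies in $A_m$. Up to an error $O(m^{-5})$ in $C^1$,
$$g-\theta^*-f_0=\frac{h^{3/2}\sum_l\{\theta^*(u_l)-\theta^*-f_0\}G_l}{1+h^{3/2}\sum_lG_l}.$$
This is $O(h^{5/2})$, and its derivative is $O(h^{3/2})$. As $\theta^*$ is strictly inside the constraints, $g\in\Theta_m$ for a small fixed $\kappa$. Therefore, w.h.p., $\Gamma(\hat f)\ge c_0n^{-2/3}$ for some $c_0>0$.

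Now use (4) with $\tau=Tn^{-1/3}$. With probability at least $1/2$, $U_\tau^2\le2Cn^{-2/3}/T$. Fix $T$ so large that $8U_\tau^2\le c_0n^{-2/3}/2$ on this event. Then $\|\hat f'\|_2\ge c$ with probability at least $1/2-o(1)$. Since $\|\hat f'\|_2^2\le2\operatorname{err}(\hat\theta_m)$, consistency fails. ∎

### Proof of Theorem 4

*Step 1: a competitor.* Take $h=An^{-1/3}$ with $A$ large. Apply Lemma A.4 at the midpoints of $\lfloor1/(4h)\rfloor$ disjoint intervals of length $4h$.

For LS, use $\varepsilon_l=\operatorname{sign}P_n(ew_l)$. For LAD, replace $e$ by $\operatorname{sign}e$ in this choice, and use
$$|e|-|e-a|\ge a\operatorname{sign}e-2|a|\,1\{|e|\le|a|\},$$
together with $P_n1\{|e|\le\kappa h\}\le C\kappa h$ w.h.p. In both cases Lemma A.6 gives a gain of at least $(c'\kappa-C\kappa^2-o(1))h^2$. So w.h.p.
$$\Gamma(\hat f)\ge cn^{-2/3}.\tag{5}$$

*Step 2: approximation of the error.* Put $\ell=\log n$ and $\eta=\|\partial_u\hat f\|_1$. By (1), w.h.p. $\|\hat f\|_2\le Cn^{-1/3}\ell^{1/2}$. Since $\hat f$ is Lipschitz, this implies $\|\hat f\|_\infty\le C\|\hat f\|_2^{2/(N+2)}\le n^{-c}$.

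Divide the $u$-axis into equal cells of length $\tau\asymp n^{-1/3}\ell^{4N}$. On each other axis use a geometric mesh, as in Birgé [1]. Its two end cells have length $1/n$. Every other cell has length at most $\ell^{-3}$ times its distance from the endpoints of $I$. This needs $O(\ell^4)$ cells per axis, so the product partition has
$$d\le Cn^{1/3}\ell^{-4}$$
cells. Let $\Pi$ be the operator that averages over them.

Let $\varphi$ be monotone and Lipschitz on $I$. Use $(a-b)^2\le2\big|a|a|-b|b|\big|$ and integrate by parts. The squared averaging error on the inner cells of the geometric mesh is then at most
$$2\ell^{-3}\Big|\int_I(\tfrac12-|z|)\,(\varphi|\varphi|)'\,dz\Big|\le2\ell^{-3}\int_I\varphi^2.$$
We apply this to $\hat f$ in each coordinate of $v$, and Poincaré's inequality in $u$. Since $\Pi$ is the product of the coordinate projections and $|\partial_u\hat f|\le1$,
$$\|\hat f-\Pi\hat f\|_2\le\tau\sqrt\eta+C\ell^{-3/2}\|\hat f\|_2+C/n.\tag{6}$$

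*Step 3: comparison.* Apply Lemma A.5(ii) to two classes. The first consists of the pairs $(f,\Pi f)$ with $f\in\Theta_m-\theta^\circ$, and has $H=Cm\ell$. The second consists of the pairs $(\varphi,0)$ with $|\varphi|\le2N$ constant on cells, and has $H=Cd\ell$. Since $PL_{\hat f}\ge0$, w.h.p.
$$\Gamma(\hat f)\le|(P_n-P)L_{\hat f}|\le C\Big\{\|\hat f-\Pi\hat f\|_2\sqrt{\frac{m\ell}n}+\|\hat f\|_2\sqrt{\frac{d\ell}n}+\|\hat f\|_\infty\frac{m\ell}n+\frac1n\Big\}.$$
By (6), the right side is at most $n^{-2/3}\{C\ell^{4N+1/2}\sqrt\eta+o(1)\}$. Comparing with (5) gives $\eta\ge c\ell^{-8N-1}$. ∎
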